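# Throughput-Optimal Broadcast with Order-Optimal Worst-Case Backlog on Directed Acyclic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many packets remain undelivered when a wireless network broadcasts near its capacity. For directed acyclic graphs (DAGs), Sinha, Paschos, Li and Modiano gave a throughput-optimal policy that uses no spanning trees. Their analysis bounds its mean backlog by $O(n^2/\epsilon)$, for $n$ receivers at load $1-\epsilon$.

We give a tree-free, in-order, max-weight policy that is throughput optimal on DAGs under arbitrary interference, for i.i.d. arrivals of finite variance and a static or i.i.d. topology. If at most $c$ packets enter any node in a slot, its mean backlog is at most $57ch/\epsilon$, and the backlog has an exponential tail at all times. Here $h\le 2n$, and $h=O(D\log(2n/D))$ at depth $D$.

For $c=1$, no policy improves on the worst-case order $n/\epsilon$ in time-varying networks, or in static networks when $\epsilon\ge n^{-1/2}$. The dependence on depth is also optimal among in-order policies in time-varying networks when $\epsilon\le D/n$. On a family of static trees at half load, the earlier policy has backlog $\Omega(nD)$, while ours has mean backlog $O(D+\log n)$.

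## I. Introduction

In a broadcast, every packet generated at a source must reach every other node. The packets that have not yet done so form the *backlog*. It determines how much data the network must store and, by Little's law, how long a packet waits on average. Throughput optimality alone says little about its size.

Sinha et al. [1, Theorem 2] proved that on a wireless DAG, a max-weight policy $\pi^*$ based on packet deficits supports every arrival rate below the broadcast capacity. The policy delivers packets in order and maintains no trees. Their theorem concerns rates only. Its proof gives a mean backlog bound that is quadratic in the number of nodes, even for a network of depth one.

In this paper we strengthen that theorem to a backlog guarantee of the best possible worst-case order. Under in-order delivery, the backlog is the largest lag of a receiver behind the source, so it is natural to schedule by a smooth approximation of the largest lag. The difficulty is that a node with a large lag may have nothing to receive, because its in-neighbors lag just as much. We add one *reflected lag* per link to the Lyapunov function. These terms cancel the scheduling weight of any node that is about to run out of eligible packets. They enter the final bound only through the logarithm of a weighted path count.

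Our contributions are as follows.

- We design a throughput-optimal policy $\hat\pi$ for static and i.i.d. time-varying DAGs. It solves one max-weight problem per slot and needs neither the load nor the link statistics. If at most $c$ packets enter a node per slot, its mean backlog is $O(cD\log(2n/D)/\epsilon)$, which is $O(cn/\epsilon)$ (Theorem 3).
- For $c=1$, we prove matching worst-case lower bounds in time-varying networks. The bound in terms of $n$ holds for all policies, and also in static networks when $\epsilon\ge n^{-1/2}$. The bound in terms of $n$ and $D$ holds for in-order policies when $\epsilon\le D/n$ (Theorems 1 and 2).
- We show that a better analysis of $\pi^*$ cannot give the same result: its backlog can be $\Omega(nD)$ at half load (Theorem 4).

The policy $\pi^*$ was developed further in [2] and extended to time-varying DAGs in [3]. Throughput-optimal policies for cyclic networks were later obtained with a queue for each subset of nodes [4], and with a minimum-weight tree for each packet [5]. These works establish stability. To our knowledge, none determines the optimal order of the backlog, even on DAGs. We do not treat cyclic networks.

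For unicast, the backlog of back-pressure [6] is known to grow quadratically with the route length [7]. Delay linear in the route length is achieved in [8] at a fraction of the capacity. The large-deviation exponent of the end-to-end backlog is optimized in [9], [10], and [9] already schedules by high powers of that backlog. We borrow three further ideas. Meyn [11] shapes a Lyapunov function so that its gradient vanishes at empty queues. Norms whose exponent is logarithmic in the dimension are standard in online learning [12]. Our tail bound uses exponential drift in the manner of [13].

Section II gives the model and Section III the lower bounds. Section IV presents the policy, and Section V compares it with $\pi^*$. Proofs are in the Appendix.

## II. The Wireless Network Model

The network is a DAG $(V,E)$ in which every node is reachable from the source $r$. The receivers form the set $N=V\setminus\{r\}$, with $n=|N|\ge1$. The *depth* is the number of links on a longest path. We write $\mathrm{In}(j)$ and $\mathrm{Out}(j)$ for the in-neighbors and out-neighbors of $j$. Link $(i,j)$ has a positive integer capacity $c_{ij}$.

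In slot $t=0,1,\dots$, the controller observes a nonempty set $\mathcal S(t)\subseteq\{0,1\}^E$ of feasible activations and selects one of them. An activated link may carry any packets held by its sender, up to its capacity, or stay silent. The sets $\mathcal S(t)$ are i.i.d. and otherwise arbitrary. The network is *static* if $\mathcal S(t)$ is constant, which is the model of [1]. Let
$$\mu_j(s)=\sum_{i\in \mathrm{In}(j)}c_{ij}s_{ij},$$
and let $c$ be the largest value of $\mu_j(s)$ over receivers and feasible activations. For example, $c=1$ for unit-capacity links under primary interference.

The source generates $A(t)$ packets in slot $t$. These numbers are i.i.d., independent of the activation sets, and have mean $\lambda$ and finite variance. Packets obtained in one slot can be forwarded from the next. Let $R_j(t)$ be the number of distinct packets held by node $j$ at the start of slot $t$, with $R_j(0)=0$.

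The broadcast capacity of a DAG [1], [3] is
$$\lambda^*=\max\ \min_{j\in N}\mathbb E\,\mu_j(s),\tag{1}$$
where the maximum is over randomized rules that choose $s\in\mathcal S(t)$ from $\mathcal S(t)$ alone. Comparison with an optimal rule gives
$$\mathbb E\max_{s\in\mathcal S(t)}\sum_{j\in N}y_j\mu_j(s)\ \ge\ \lambda^*\sum_{j\in N}y_j\qquad\text{for all }y\ge0.\tag{2}$$
By the minimax theorem, some probability vector $y$ gives equality in (2). The law of large numbers then bounds the growth rate of $\sum_jy_jR_j$ by $\lambda^*$, so no policy supports a higher rate. We assume $\lambda^*>0$ and write $\lambda=(1-\epsilon)\lambda^*$, with $0<\epsilon\le1$.

## III. Wireless Broadcast Backlog

Let $\Pi$ be the class of all activation and forwarding policies, including those that know the future.

**Definition 1.** The *backlog* $B(t)$ is the number of packets that the source holds at the start of slot $t$ and that some receiver lacks. The *mean backlog* is
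$$\bar B=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,B(t).$$

Throughout this section, $2\le D\le n$, $0<\epsilon\le 1/2$, arrivals are Bernoulli, and $\kappa>0$ is an absolute constant. Every network we construct has at most $n$ receivers, depth at most $D$, $c=1$ and $\lambda^*=1/2$.

### A. A lower bound on the mean backlog

Suppose that the service offered to two consecutive nodes differs by about $\sqrt k$ over $k$ slots. Only about $\epsilon k$ opportunities can be wasted, so the packets queued between the nodes must absorb the rest. Taking $k$ of order $\epsilon^{-2}$ gives a queue of order $1/\epsilon$ per hop. Random link states cause such differences, and so can interference in a static network.

**Theorem 1.**

(a) *There is a time-varying tree on which every policy in $\Pi$ has $\bar B\ge\kappa D/\epsilon$.*

(b) *If $\epsilon\ge n^{-1/2}$, there is a static tree with the same property.*

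*Proof:* See Appendix A.

### B. The cost of in-order delivery

A policy is *in-order* if each node $j$ always holds exactly the packets $1,\dots,R_j(t)$. Such policies pay an additional factor for the width of the network.

**Theorem 2.** *There is a time-varying DAG on which every in-order policy has*
$$\bar B\ge\kappa\,\frac D\epsilon\,\log_2\Big(2\min\Big\{\frac nD,\frac1\epsilon\Big\}\Big).$$

*Proof:* See Appendix B.

## IV. DAG Broadcast Algorithm

### A. System state by means of lags

Following [1], we deliver packets in order, and a node receives a packet only after all its in-neighbors hold it. The *lag* of node $j$ is $Y_j=R_r-R_j$. Thus $Y_r=0$, $B=\max_jY_j$, and
$$Y_i\le Y_j\qquad\text{for all }(i,j)\in E.\tag{3}$$

One backward pass through the DAG computes the constants
$$g_j=1+2\sum_{k\in\mathrm{Out}(j)}g_k,\qquad h=\lceil\log_2g_r\rceil\ge2.\tag{4}$$

**Lemma 1.** *We have $\sum_{j\in N}g_j\le 2^h$. If the depth is at most $D\le n$ and all in-degrees are at most $\Delta$, then*
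$$h\le\min\big\{2n,\ \ 1+D\log_2(2en/D),\ \ 1+D\log_2(2\Delta)+\log_2(n+1)\big\}.$$

*Proof:* See Appendix C.

### B. Reflected lags and their dynamics

Let $E'$ be the set of links that do not leave $r$. To each $a\in N\cup E'$ we attach a linear form $x_a(Y)$ and a weight $w_a$:
$$x_j=Y_j,\quad w_j=1\quad(j\in N);\qquad\qquad x_{ij}=2Y_i-Y_j,\quad w_{ij}=g_j\quad((i,j)\in E').$$
The reflected lag $x_{ij}$ is the mirror image of $Y_j$ about $Y_i$. It is small when $j$ is far behind $i$, and it rises to $Y_j$ as $j$ catches up. An arrival increases every $x_a$ by exactly one.

Write $u^+=\max\{u,0\}$, and define
$$\|z\|=\Big(\sum_aw_a|z_a|^h\Big)^{1/h},\qquad \Phi(Y)=\|x(Y)^+\|,\qquad \psi(u)=(u^+)^{h-1}.$$
When $\Phi>0$, put
$$m=\Phi^{1-h}\sum_aw_a\psi(x_a),\qquad M=m\Phi.$$
When $\Phi=0$, put $M=0$. The next lemma describes the effect of arrivals. Here $\mathbf 1$ is the all-ones vector.

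**Lemma 2.** *We have $\max_jY_j\le\Phi\le M\le2\Phi$. The functions $\Phi$, $M$ and, where defined, $m$ are nondecreasing in the direction $\mathbf 1$. For $u\ge0$,*
$$\Phi(Y+u\mathbf 1)\le\Phi(Y)+2u,\qquad \Phi(Y+u\mathbf 1)^2\le\Phi(Y)^2+2uM(Y)+4hu^2.\tag{5}$$

*Proof:* See Appendix C.

### C. The broadcast policy

Our weights are the partial derivatives of $\Phi^h/h$, shifted to allow for the transmissions made during the slot.

---

**Broadcast Policy $\hat\pi$ over a Wireless DAG**

**Step 1:** At the start of slot $t$, each receiver $j$ computes
$$W_j=\psi(Y_j-2c)+2\sum_{k\in\mathrm{Out}(j)}g_k\,\psi(2Y_j-Y_k-2c)-g_j\sum_{i\in\mathrm{In}(j)\setminus\{r\}}\psi(2Y_i-Y_j+c).\tag{6}$$

**Step 2:** The controller selects $s(t)\in\arg\max_{s\in\mathcal S(t)}\sum_{j\in N}W_j^+\mu_j(s)$, breaking ties arbitrarily.

**Step 3:** If $W_j>0$, node $j$ pulls its next $d_j=\mu_j(s(t))$ packets over its activated incoming links. Otherwise $d_j=0$.

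**Step 4:** The counters become $R_j(t+1)=R_j(t)+d_j$ for $j\in N$, and $R_r(t+1)=R_r(t)+A(t)$.

---

**Lemma 3.** *If (3) holds and $W_j>0$, then $R_i-R_j>c$ for every $i\in\mathrm{In}(j)$. Hence Step 3 is always feasible and preserves (3).*

*Proof:* See Appendix C.

The following theorem is our main result.

**Theorem 3.** *On every DAG of Section II, and for every $\lambda=(1-\epsilon)\lambda^*<\lambda^*$, the policy $\hat\pi$ has the following properties.*

(a) *With probability one, $R_j(T)/T\to\lambda$ for all $j\in V$.*

(b) *For every $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E\,B(t)\le\frac h\epsilon\Big(55c+\frac{2\,\mathbb E A^2}{\lambda^*}\Big).$$

(c) *If $A(t)\le c$, then $\bar B\le57ch/\epsilon$, and for all $t\ge0$ and $x\ge0$,*
$$\mathbb P\Big(B(t)>\frac c\epsilon\,(221h+40x)\Big)\le4e^{-x}.$$

*Proof:* See Appendix D.

Part (a) recovers the guarantee of [1, Theorem 2]. Parts (b) and (c) are the improvement.

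Step 2 is the same central max-weight problem as in [1], with different link weights. Apart from fixed constants, (6) uses the counters of $j$ and its neighbors, and one nonlocal number, $R_r(t)$. If neighbors can exchange counters in every slot, this number can be relayed hop by hop while the source holds each new packet for $D$ slots, where $D$ is the depth. This shifts the process in time and adds at most $\lambda D\le ch$ to $\bar B$.

Unlike $\pi^*$, our policy may leave an activated link silent although packets are eligible. To avoid this, one can run Steps 1–4 on virtual counters and let each node pull as many eligible packets as $s(t)$ permits. By induction on $t$, the actual counters are at least the virtual ones, so Theorem 3 still holds.

### D. The optimal order of the backlog

Combining Theorems 1–3 with Lemma 1 gives the following.

**Corollary 1.** *Let $c=1$, $2\le D\le n$ and $\epsilon\le1/2$, with Bernoulli arrivals. Over DAGs with at most $n$ receivers and i.i.d. activation sets, the worst case of the least achievable mean backlog has the order shown below, and $\hat\pi$ attains it.*

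| Networks | Policies | Range | Order |
|---|---|---|---|
| All | $\Pi$ | no further restriction | $\Theta(n/\epsilon)$ |
| Depth at most $D$, bounded in-degree | $\Pi$ | $D\ge\log_2n$ | $\Theta(D/\epsilon)$ |
| Depth at most $D$ | in-order | $\epsilon\le D/n$ | $\Theta(D\log(2n/D)/\epsilon)$ |

*The first two rows also hold over static networks when $\epsilon\ge n^{-1/2}$.*

## V. Comparison with the Deficit-Based Policy

On a tree, let $X_j$ be the number of packets that the parent of $j$ holds and $j$ lacks. The policy $\pi^*$ of [1] gives the link into $j$ the weight
$$\Big(X_j-\sum_{k\in\mathrm{Out}(j)}X_k\Big)^+,$$
and chooses an activation that maximizes the sum of weight times capacity.

**Theorem 4.** *Let $D\ge1$, $K\ge16$ and $n=(K+1)D$. There is a static tree with $n$ receivers, depth $D$, $c=4$ and $\lambda^*=2$ such that, for $A(t)\equiv1$:*

- *under $\pi^*$ with any tie-breaking, $B(t)\ge nD/5$ for all sufficiently large $t$;*
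- *under $\hat\pi$, $\bar B=O(D+\log n)$.*

*Proof:* See Appendix E.

For $D=1$, the backlog falls from $\Omega(n)$ to $O(\log n)$. For $K=16$, it falls from $\Omega(n^2)$ to $O(n)$.

## VI. Conclusion

A change of link weights makes tree-free, in-order broadcast on DAGs order optimal in worst-case backlog, in the ranges of Corollary 1, with no loss of throughput. Our lower bounds do not show that $\hat\pi$ is optimal in static networks when $\epsilon<n^{-1/2}$. We also leave open whether out-of-order delivery can remove the factor $\log(2n/D)$, and whether mean backlog $O(n/\epsilon)$ is attainable in cyclic networks.

## References

[1] A. Sinha, G. Paschos, C.-P. Li, and E. Modiano, "Throughput-optimal broadcast on directed acyclic graphs," *IEEE INFOCOM*, 2015. arXiv:1411.6172.

[2] A. Sinha, G. Paschos, C.-P. Li, and E. Modiano, "Throughput-optimal multihop broadcast on directed acyclic wireless networks," *IEEE/ACM Trans. Netw.*, vol. 25, no. 1, 2017.

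[3] A. Sinha, L. Tassiulas, and E. Modiano, "Throughput-optimal broadcast in wireless networks with dynamic topology," arXiv:1604.00576.

[4] A. Sinha, G. Paschos, and E. Modiano, "Throughput-optimal multi-hop broadcast algorithms," arXiv:1604.00446.

[5] A. Sinha and E. Modiano, "Optimal control for generalized network-flow problems," arXiv:1611.08641.

[6] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[7] L. Bui, R. Srikant, and A. Stolyar, "Novel architectures and algorithms for delay reduction in back-pressure scheduling and routing," *IEEE INFOCOM*, 2009.

[8] P.-K. Huang, X. Lin, and C.-C. Wang, "A low-complexity congestion control and scheduling algorithm for multihop wireless networks with order-optimal per-flow delay," *IEEE/ACM Trans. Netw.*, 2013.

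[9] V. J. Venkataramanan, X. Lin, L. Ying, and S. Shakkottai, "On scheduling for minimizing end-to-end buffer usage over multihop wireless networks," *IEEE INFOCOM*, 2010.

[10] S. Zhao and X. Lin, "Design of scheduling algorithms for end-to-end backlog minimization in wireless multi-hop networks under K-hop interference models," *IEEE/ACM Trans. Netw.*, 2016.

[11] S. Meyn, "Stability and asymptotic optimality of generalized MaxWeight policies," *SIAM J. Control Optim.*, 2009.

[12] C. Gentile, "The robustness of the p-norm algorithms," *Machine Learning*, 2003.

[13] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, 1982.

[14] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, 1985.

## Appendix

### A. Proof of Theorem 1

At the cost of a constant factor, assume that $D$ is even. The tree consists of $K=\lfloor n/D\rfloor$ paths of length $D$ that share only $r$. Split the receivers of each path into consecutive pairs $(a_i,b_i)$, with $a_i$ the parent of $b_i$. There are $q=KD/2\ge n/4$ pairs. All links have unit capacity.

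A vector $\xi\in\{\pm1\}^q$ specifies an activation. The link into $a_i$ is active if $\xi_i=1$, and the link into $b_i$ is active otherwise. Let $\xi(t)$ be the activation in slot $t$.

For (a), the only feasible activation in each slot is a fresh uniform vector $\xi(t)$. Then $\lambda^*=1/2$. We use the following consequence of Hölder's inequality:
$$\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}.\tag{7}$$
It shows that a sum of $k$ independent fair signs has mean absolute value at least $\sqrt{k/3}$. In particular, for all $t$ and $k$,
$$\mathbb E\Big\|\sum_{\tau=t}^{t+k-1}\xi(\tau)\Big\|_1\ge\frac{q\sqrt k}{96}.\tag{8}$$

For (b), we use a random sign matrix, as is usual for discrepancy lower bounds (cf. [14]).

**Lemma 4.** *If $k_0=\lfloor q/768\rfloor\ge1$, there is a $q\times4k_0$ sign matrix $\Xi$ with zero row sums such that $\|\Xi z\|_1\ge q\sqrt k/96$ for every nonnegative integer vector $z$ with sum $k\le k_0$.*

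*Proof.* Generate the rows independently. For each row, take a uniform perfect matching of the columns, and give each matched pair opposite signs by an independent fair coin.

Fix $z$ with sum $k\ge1$, and let $S$ be its inner product with one row. A column in the support of $z$ is matched within the support with probability at most $(k-1)/(4k_0-1)\le1/4$. By Markov's inequality, with probability at least $1/2$, the entries matched outside the support sum to at least $k/2$.

Given such a matching, $S$ is a weighted sum of independent signs. Its variance $v$ is at least $k/2$, because $z$ is integral, and its fourth moment is at most $3v^2$. The Paley–Zygmund inequality gives $S^2\ge v/2$ with conditional probability at least $1/12$. Hence $\mathbb P(|S|\ge\sqrt k/2)\ge1/24$.

By the Chernoff bound, the probability that fewer than $q/48$ rows have $|S|\ge\sqrt k/2$ is at most $e^{-q/192}\le e^{-4k_0}$. There are $\binom{5k_0}{k_0}<e^{4k_0}$ vectors $z$, so a union bound proves the lemma. ∎

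Let the feasible activations be the columns of $\Xi$. Choosing a column uniformly serves every receiver at rate $1/2$, so $\lambda^*=1/2$. Under every policy, (8) holds for $k\le k_0$. If $k_0=0$, use the two activations $\pm\mathbf 1$ instead.

We now treat (a) and (b) together. Put $k=\lfloor(192\epsilon)^{-2}\rfloor$. If $k=0$, then $\epsilon>1/192$. Packets generated in the last $D$ slots have not reached the leaves, so $\bar B\ge\lambda D\ge D/4$, which suffices.

Assume then that $k\ge1$ and $\bar B<\infty$. In case (b), $\epsilon^{-2}\le n\le4q$ gives $k\le k_0$. Thus (8) applies in both cases.

Let $Z_i=R_{a_i}-R_{b_i}\ge0$. The counters are nonincreasing along each path, so $\sum_iZ_i\le KB$. Let $u_i(t)=1$ if neither node of pair $i$ gains a packet in slot $t$, and $u_i(t)=0$ otherwise. Then $Z_i(t+1)-Z_i(t)=\xi_i(t)(1-u_i(t))$, and therefore
$$\Big\|\sum_{\tau=t}^{t+k-1}\xi(\tau)\Big\|_1\le K\big(B(t)+B(t+k)\big)+\sum_i\sum_{\tau=t}^{t+k-1}u_i(\tau).\tag{9}$$
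Moreover,
$$\mathbb E\sum_{\tau<T}u_i(\tau)=T-\mathbb ER_{a_i}(T)-\mathbb ER_{b_i}(T)\le\epsilon T+2\,\mathbb EB(T).$$

Since $\bar B<\infty$, there is a sequence $T\to\infty$ along which $\mathbb EB(T)$ is bounded. Take expectations in (9), sum over $0\le t\le T-k$, divide by $T$, and pass to the limit along this sequence. With (8), we obtain
$$q\sqrt k/96\le2K\bar B+q\epsilon k.$$
Our choice of $k$ gives $\epsilon k\le\sqrt k/192$ and $\sqrt k\ge1/(384\epsilon)$. Hence $\bar B\ge D\sqrt k/768\ge\kappa D/\epsilon$. ∎

### B. Proof of Theorem 2

Let $\ell=\lfloor\log_2\min\{n/D,\,1/(64\epsilon)\}\rfloor$. The logarithm in the theorem is at most $\ell+8$. If $\ell<1$, the claim therefore follows from Theorem 1(a). Assume $\ell\ge1$.

The network is a series of $\lfloor D/2\rfloor$ stages, starting at $r$. A stage joins a hub $a$ to the next hub $b$ through $2^\ell$ relays, indexed by $\sigma\in\{\pm1\}^\ell$. There are at most $D2^\ell\le n$ receivers. Links have unit capacity and do not interfere. Independently in each slot and stage:

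- A pair $(I,\xi)$ is drawn uniformly from $\{1,\dots,\ell\}\times\{\pm1\}$. Link $(a,\sigma)$ is available if and only if $\sigma_I=\xi$.
- With probability $1/2$, one uniformly chosen link $(\sigma,b)$ is available. Otherwise none is.

Thus $c=1$ and $\lambda^*=1/2$.

If $(i,j)$ is the available link into $j$, every in-order policy satisfies
$$R_j(t+1)\le\max\{R_j(t),\min\{R_j(t)+1,R_i(t)\}\}.$$
The right side is nondecreasing in both counters. So the greedy policy, which always attains equality, maximizes every counter on every sample path. It suffices to treat this policy, and we may assume that $\bar B<\infty$.

All time averages below are taken along a sequence $T\to\infty$ on which $\mathbb EB(T)$ is bounded. Along it, $\mathbb ER_j(T)/T\to\lambda$ for every $j$.

Fix a stage. Call time $t$ *bad* if $R_b(t)\ge\min_\sigma R_\sigma(t)$. At a bad time, $b$ gains a packet with conditional probability at most $(1-2^{-\ell})/2$. At other times, this probability is $1/2$. Since $\lambda=(1-\epsilon)/2$, the time average of $\mathbb P(t\text{ is bad})$ is asymptotically at most $2^\ell\epsilon\le1/64$.

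Put $f=\lfloor1/(8\epsilon)\rfloor\ge1/(16\epsilon)$ and $k=\ell f^2$. Within slots $t-k,\dots,t-1$, let $S_i$ be the sum of $\xi$ over the slots with $I=i$, and let $U=\sum_i|S_i|$. We have $\mathbb ES_i^2=f^2$ and $\mathbb ES_i^4\le f^2+3f^4\le4f^4$. By (7) and the Cauchy–Schwarz inequality,
$$\mathbb EU\ge\ell f/2,\qquad\mathbb EU^2\le\ell^2f^2.$$

Choose a relay $\sigma$ with $\sigma_iS_i=-|S_i|$ for all $i$. Its incoming link is available in exactly $(k-U)/2$ of these slots. Since $R_\sigma(t-k)\le R_a(t-k)$,
$$R_a(t)-\min_\sigma R_\sigma(t)\ \ge\ H_t:=R_a(t)-R_a(t-k)-\frac k2+\frac U2.$$
We always have $R_a\ge R_b$, so
$$R_a(t)-R_b(t)\ge H_t-H_t^+\,1_{\{t\text{ is bad}\}}.\tag{10}$$

The time average of $\mathbb EH_t$ is asymptotically at least $\ell f/4-\epsilon k/2$. The increment $R_a(t)-R_a(t-k)$ is at most a binomial variable with $k$ trials and success probability at most $1/2$. Hence
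$$\big(\mathbb E(H_t^+)^2\big)^{1/2}\le\sqrt k/2+\ell f/2\le\ell f.$$
By Cauchy–Schwarz, the last term of (10) has an average expectation that is asymptotically at most $\ell f/8$. The average of $\mathbb E(R_a-R_b)$ is therefore asymptotically at least
$$\frac{\ell f}8-\frac{\epsilon\ell f^2}2\ge\frac{\ell f}{16}\ge\frac\ell{256\epsilon}.$$
The gaps $R_a-R_b$ of all stages sum to at most $B$. Thus $\bar B\ge\lfloor D/2\rfloor\,\ell/(256\epsilon)$. ∎

### C. Proofs of Lemmas 1–3

*Proof of Lemma 1.* Sum (4) over $V$. Every receiver has an in-neighbor, so
$$g_r+\sum_{j\in N}g_j\ge2\sum_{j\in N}g_j.$$
This gives $\sum_{j\in N}g_j\le g_r\le 2^h$.

Unrolling (4) gives $g_r=\sum_P2^{|P|}$, where $P$ ranges over the paths that start at $r$, including the trivial one, and $|P|$ counts links. In a DAG, such a path is determined by its set of receivers. Hence
$$g_r\le\sum_{k\le D}\binom nk2^k\le\min\{3^n,(2en/D)^D\}.$$
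Also, at most $\Delta^D$ such paths end at any given node, so $g_r\le(n+1)(2\Delta)^D$. ∎

*Proof of Lemma 2.* By (4) and Lemma 1,
$$\sum_aw_a=\sum_{j\in N}\Big(1+\frac{g_j-1}2\Big)\le2^h.$$
Thus $\|\mathbf 1\|\le2$, and Hölder's inequality gives
$$\sum_aw_az_a^{h-k}\le2^k\|z\|^{h-k}\qquad(z\ge0,\ k=1,2).\tag{11}$$

Let $z=x(Y)^+$. Since $w_a\ge1$, every $z_a$ is at most $\Phi$. This gives $Y_j\le\Phi$. It also gives $\Phi^h\le\Phi\sum_aw_az_a^{h-1}$, that is, $m\ge1$. Inequality (11) gives $m\le2$.

The function $\Phi$ is convex, because it is a monotone norm of nonnegative convex functions. It is nondecreasing in the direction $\mathbf 1$, and its derivative in that direction is $m$ wherever $\Phi>0$. Hence $m$ and $M=m\Phi$ are nondecreasing in that direction too.

Finally, let $p(u)=\|z+u\mathbf 1\|^2$, so that $\Phi(Y+u\mathbf 1)^2\le p(u)$. The triangle inequality gives the first part of (5). We have $p(0)=\Phi^2$ and $p'(0+)=2M$. For $u>0$, we differentiate twice and drop a term with the factor $2-h\le0$:
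$$p''(u)\le2(h-1)\|z+u\mathbf 1\|^{2-h}\sum_aw_a(z_a+u)^{h-2}\le8h.$$
The last step uses (11). Taylor's theorem gives the second part of (5). ∎

*Proof of Lemma 3.* By (3), $2Y_j-Y_k\le Y_j$ for $k\in\mathrm{Out}(j)$. By (4), the first two terms of (6) therefore sum to at most $g_j\psi(Y_j-2c)$.

Suppose that $Y_j-Y_i\le c$ for some $i\in\mathrm{In}(j)$. If $i=r$, then $\psi(Y_j-2c)=0$. If $i\ne r$, then $2Y_i-Y_j+c\ge Y_j-c$, so the term subtracted in (6) is at least $g_j\psi(Y_j-2c)$. In both cases $W_j\le0$.

Thus $W_j>0$ implies $R_i-R_j>c\ge d_j$ for all $i\in\mathrm{In}(j)$. Every in-neighbor already holds the packets that $j$ pulls, and (3) is preserved. ∎

### D. Proof of Theorem 3

We first bound the effect of one slot of transmissions. We then prove (b), (a) and (c), in that order.

**Lemma 5.** *Let $Y$ satisfy (3), with $\Phi=\Phi(Y)>0$. Let $Y'=Y-d$ be the lags after Step 3, and put $\delta=\Phi^{1-h}\sum_jd_jW_j$. Then $0\le\delta\le4c$, and*
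$$\Phi(Y')\le\Phi-\delta,\qquad\Phi(Y')^2\le\Phi^2-2\Phi\delta.\tag{12}$$
*Moreover, averaging over the activation set gives*
$$\mathbb E\,\delta\ge\lambda^*\Big(m-\frac{55hc}\Phi\Big).\tag{13}$$

*Proof.* Step 3 ensures $\delta\ge0$. From (6), $\sum_jW_j^+\le2\sum_aw_a\psi(x_a)$. Hence $\delta\le2cm\le4c$.

Let $x'=x(Y')$. Since $0\le d_j\le c$, we have $x_a-2c\le x_a'\le x_a+c$ for every $a$. The function $F=\Phi^h$ is convex and continuously differentiable, and
$$\frac1h\frac{\partial F}{\partial Y_j}(Y')=\psi(x'_j)+2\sum_{k\in\mathrm{Out}(j)}g_k\psi(x'_{jk})-g_j\sum_{i\in\mathrm{In}(j)\setminus\{r\}}\psi(x'_{ij})\ \ge\ W_j.$$
Convexity gives
$$F(Y)-F(Y')\ge\nabla F(Y')\cdot d\ge h\sum_jd_jW_j=h\Phi^{h-1}\delta.$$
The maps $F\mapsto F^{1/h}$ and $F\mapsto F^{2/h}$ are concave. Bounding them by their tangents at $F(Y)$ yields (12).

For (13), we sum (6) over $j$ and collect the terms of each link:
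$$\sum_jW_j=\sum_{j\in N}\psi(x_j-2c)+\sum_{(i,j)\in E'}g_j\big[2\psi(x_{ij}-2c)-\psi(x_{ij}+c)\big].$$
Let $z=x^+$. On $(-\infty,z_a+c]$, the function $\psi$ has Lipschitz constant at most $h(z_a+c)^{h-2}$. Using this and then (11),
$$\sum_jW_j\ge\sum_aw_a\psi(x_a)-5hc\sum_aw_a(z_a+c)^{h-2}\ge m\Phi^{h-1}-20hc\,(\Phi+2c)^{h-2}.$$
If $\Phi\ge2hc$, then $(\Phi+2c)^{h-2}\le e\,\Phi^{h-2}$. Since $20e<55$, we get
$$\Phi^{1-h}\sum_jW_j^+\ge m-55hc/\Phi.$$
If $\Phi<2hc$, this inequality also holds, because $m\le2$ makes its right side negative.

By Steps 2 and 3, $\sum_jd_jW_j=\max_{s\in\mathcal S(t)}\sum_jW_j^+\mu_j(s)$. Applying (2) with $y=W^+$ gives (13). ∎

If $\Phi(Y)=0$, then $Y=0$ and nothing is sent. Write $Y'(t)$ for the lags after the transmissions of slot $t$, so that
$$Y(t+1)=Y'(t)+A(t)\mathbf 1.$$
The set $\mathcal S(t)$ is independent of $Y(t)$, and $A(t)$ is independent of $Y'(t)$.

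*Part (b).* All expectations below are finite, since $\Phi\le2R_r$. Lemma 5 gives
$$\mathbb E\Phi(Y'(t))^2\le\mathbb E\Phi(Y(t))^2-2\lambda^*\mathbb EM(Y(t))+110hc\lambda^*.\tag{14}$$
Next apply (5), take expectations, and use $M(Y'(t))\le M(Y(t+1))$ from Lemma 2:
$$\mathbb E\Phi(Y(t+1))^2\le\mathbb E\Phi(Y'(t))^2+2\lambda\,\mathbb EM(Y(t+1))+4h\,\mathbb EA^2.\tag{15}$$
Sum (14) over $0\le t<T$ and (15) over $0\le t<T-1$. The terms in $\Phi^2$ telescope, and $Y(0)=0$. We obtain
$$2(\lambda^*-\lambda)\sum_{t<T}\mathbb EM(Y(t))\le Th\,(110c\lambda^*+4\,\mathbb EA^2).$$
Since $B(t)\le M(Y(t))$ and $\lambda^*-\lambda=\epsilon\lambda^*$, this proves (b).

*Part (a).* Fix $0<\eta\le1$. The backlog falls by at most $c$ per slot. So if $B(T)\ge\eta T$ for some $T\in[2^k,2^{k+1})$, then $B(t)\ge\eta2^{k-1}$ for $T\le t\le T+\eta2^{k-1}/c$. This implies
$$\sum_{t<2^{k+2}}B(t)\ge\eta^24^{k-1}/c.$$
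By (b) and Markov's inequality, this event has probability $O(2^{-k})$. The Borel–Cantelli lemma gives $B(T)/T\to0$ almost surely. Now (a) follows from $R_r-B\le R_j\le R_r$ and the strong law of large numbers.

*Part (c).* The mean bound follows from (b) and $\mathbb EA^2\le c\lambda$. For the tail, put $Z_t=\Phi(Y'(t))$ and $z_0=220hc/\epsilon$. Condition on the history up to $Y'(t)$. We claim that $Z_{t+1}\le Z_t+\zeta$ for a random variable $\zeta$ with
$$|\zeta|\le4c,\qquad\mathbb E\zeta^2\le16c\lambda^*,\qquad\text{and}\quad\mathbb E\zeta\le-\epsilon\lambda^*/2\ \text{ if }Z_t\ge z_0.\tag{16}$$

If $Z_t<z_0$, then $\zeta=2A(t)$ works, by (5) and (12). Otherwise let $m=m(Y'(t))\in[1,2]$. Taking square roots in (5) gives
$$\Phi(Y(t+1))\le Z_t+A(t)m+\frac{2hA(t)^2}{Z_t}\le Z_t+A(t)\Big(m+\frac\epsilon4\Big).$$
The transmissions of slot $t+1$ then lower $\Phi$ by at least some $\delta\in[0,4c]$. By (13) and the monotonicity in Lemma 2, the mean of $\delta$ given $A(t)$ is at least $\lambda^*(m-\epsilon/4)$. Scale $\delta$ down so that this conditional mean is exactly $\lambda^*(m-\epsilon/4)$, and set
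$$\zeta=A(t)(m+\epsilon/4)-\delta.$$
Then $|\zeta|\le4c$ and $\mathbb E|\zeta|\le2m\lambda^*\le4\lambda^*$. Also $\mathbb E\zeta\le-\epsilon\lambda^*m+\epsilon\lambda^*/2\le-\epsilon\lambda^*/2$. This proves (16).

Let $\theta=\epsilon/(40c)$, $u(z)=\theta(z-z_0)^+$ and $G=e^u-1-u$. The function $G$ is nondecreasing, $G'=\theta(e^u-1)$ is absolutely continuous on bounded intervals, and $G''\le\theta^2e^u$ almost everywhere. Write $u=u(Z_t)$. Taylor's theorem, (16) and $4c\theta\le0.1$ give
$$\mathbb E\,G(Z_{t+1})-G(Z_t)\le-\frac{\theta\epsilon\lambda^*}2(e^u-1)+8e^{0.1}c\lambda^*\theta^2e^u\le\frac{\theta\epsilon\lambda^*}4(2-e^u)\le\frac{\theta\epsilon\lambda^*}4\big(1-G(Z_t)\big).$$
We have $Z_0=0$, and $\theta\epsilon\lambda^*/4\le1$ because $\lambda^*\le c$. Removing the conditioning and using induction, we get $\mathbb E\,G(Z_t)\le1$ for all $t$.

Since $e^u\ge2u$, we have $e^u\le2G+2$. Hence $\mathbb E\,e^{u(Z_t)}\le4$, and Markov's inequality yields
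$$\mathbb P(Z_t>z_0+x/\theta)\le4e^{-x}.$$
Finally, $B(0)=0$, $B(t+1)\le Z_t+c$ and $z_0+c\le221hc/\epsilon$. This proves (c). ∎

### E. Proof of Theorem 4

Take a path $r=v_0\to v_1\to\dots\to v_D$, and attach to $r$ a further $D$ groups of $K$ leaves each. All links have capacity 4. The link into $v_i$ conflicts with each of the $K$ links of group $i$, and there are no other conflicts. Then $c=4$ and $\lambda^*=2$, so $\epsilon=1/2$. The bound for $\hat\pi$ follows from Theorem 3(c) and Lemma 1 with $\Delta=1$.

Consider $\pi^*$. Put $\gamma_i=X_{v_i}-X_{v_{i+1}}$, with $X_{v_{D+1}}=0$. In each slot $t\ge1$, every leaf lacks the packet generated in slot $t-1$. The links of each group therefore have total weight at least $K$. So the link into $v_i$ is activated only if $\gamma_i\ge K$.

The quantity $\gamma_i$ can decrease only in a slot in which $v_i$ receives packets, and then by at most 8. Hence $\gamma_i\ge K-8$ at all times after the first reception by $v_i$.

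If some $v_i$ never receives a packet, then $B(t)\to\infty$. Otherwise, for all sufficiently large $t$,
$$B(t)\ge\sum_{i=1}^DX_{v_i}=\sum_{i=1}^Di\,\gamma_i\ge(K-8)\frac{D(D+1)}2\ge\frac{nD}5,$$
where the last step uses $K\ge16$ and $n=(K+1)D$. ∎
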